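# A Cheeger inequality for connected sums: recovering the summands of a surface from its homology embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null space of the Hodge 1-Laplacian maps the edges of a complex to a point cloud, the *homology embedding*. Chen and Meilă showed that a sparsely glued connected sum has an embedding close to a union of orthogonal subspaces, and asked whether the decomposition can be recovered from the embedding. We prove the converse of their theorem for closed oriented surfaces. If the embedding is within squared distance $\varepsilon$ of a union of orthogonal subspaces, then these subspaces are within $O(\sqrt\varepsilon)$ of the homology spaces of the summands of a connected sum, whose integer homology can be computed. No decomposition or eigengap is assumed, and for well-sampled complexes the constant is independent of the sample size. For Riemannian surfaces we also prove that nearly orthogonal summands have harmonic forms with nearly disjoint supports, a quantitative form of the indecomposability of Jacobians. Together these results give a two-sided Cheeger inequality for connected sums. It holds for every metric, its constants are polynomial in the genus, and both of its exponents are optimal. The converse fails in every dimension $d\ge3$.

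## 1 Motivation

The theory of spectral clustering has two halves. Perturbation bounds show that planted clusters appear in the spectral embedding. Cheeger's inequality and its higher-order versions [16] show that structure seen in the spectrum comes from actual clusters. The second half is the one that lets a user draw conclusions about unknown data.

For the homology embedding, Ebli and Spreemann [8] observed that the points often gather along subspaces. Chen and Meilă [7] explained this by treating a connected sum as a matrix perturbation. That is the first half of a theory. It does not say whether subspaces found in an embedding have any topological meaning.

We supply the second half for closed surfaces. Section 3 formulates the problem, and Section 4 states the converse theorem and the Cheeger inequality. Section 5 gives a recovery algorithm and shows that a surface whose embedding splits must have a thin neck. Section 6 shows that the exponents and the restriction to dimension two cannot be improved. All proofs are in the Supplement.

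## 2 Background on harmonic forms and connected sums

Throughout, $M$ is a closed connected oriented surface of genus $g\ge1$, and $\beta=2g$. The letters $c,C$ denote positive absolute constants. Matrix norms are operator norms unless marked $F$ for Frobenius.

**Discrete setting.** Let $\mathrm{SC}$ be a finite connected simplicial complex in which every edge lies in a triangle. As in [7], take boundary matrices $B_1,B_2$, positive triangle weights $w_2$, and $w_1=|B_2|w_2$, $w_0=|B_1|w_1$. With $W_\ell=\operatorname{diag}(w_\ell)$,
$$\mathcal L_1=A_1^\top A_1+A_2A_2^\top,\qquad A_\ell=W_{\ell-1}^{-1/2}B_\ell W_\ell^{1/2}.$$
Then $\ker\mathcal L_1=W_1^{1/2}\mathcal H$, where $\mathcal H=\{a:B_2^\top a=0,\ B_1W_1a=0\}$ has the norm $\|a\|^2=\sum_ew_1(e)a(e)^2$. An orthonormal basis $a_1,\dots,a_\beta$ of $\mathcal H$ gives the embedding $Y_e=\sqrt{w_1(e)}\,(a_k(e))_k$. Put $\mu=\sum_e\delta_{Y_e}$.

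**Continuous setting.** Give $M$ any Riemannian metric, and let $\mathcal H$ be the space of harmonic 1-forms with the $L^2$ norm. The embedding sends a unit tangent vector $v$ to $(a_k(v))_k$. Let $\mu$ be the image of the measure $dA\,d\theta/\pi$ on the unit tangent bundle.

In both settings we identify $\mathcal H$ with $\mathbb R^\beta$, and $\int yy^\top d\mu=I$.

**Lattice and intersection form.** Each cohomology class has a unique representative in $\mathcal H$, and it has the least norm in the class. The elements with integer periods form a lattice $\Lambda$. The intersection form $\omega(a,b)=\int_Ma\wedge b$ is alternating and unimodular on $H^1(M;\mathbb Z)$. In the continuous setting $\omega(a,b)=\langle *a,b\rangle$. A linear map $N$ is *integral* if $N\Lambda\subset\Lambda$, and *$\omega$-symmetric* if $\omega(Na,b)=\omega(a,Nb)$.

**Connected sums.** A decomposition $M=M_1\sharp\cdots\sharp M_\kappa$ into summands of positive genus splits $H^1(M;\mathbb Z)$ into the $\omega$-orthogonal sublattices $H^1(M_i;\mathbb Z)$. Every $\omega$-orthogonal direct sum decomposition into nonzero sublattices arises this way. Indeed, each sublattice has a symplectic basis, and diffeomorphisms realize all of $\mathrm{Sp}(2g,\mathbb Z)$ [9, Theorem 6.4].

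Write $\mathcal H(M_i)$ for the real span of the $i$-th sublattice and $\Pi_i$ for the orthogonal projector onto it. Write $Q_i$ for the projector onto it along the other summands; $Q_i$ is integral.

## 3 Definitions, aims, and prior works

**Definitions.** A *$\kappa$-splitting* $\mathcal V$ is an orthogonal decomposition $\mathcal H=V_1\oplus\dots\oplus V_\kappa$ into nonzero real subspaces, where $2\le\kappa\le\beta$. Its projectors are $P_i$, and its cost is the subspace clustering objective
$$\operatorname{cost}(\mathcal V)=\int\operatorname{dist}(y,V_1\cup\dots\cup V_\kappa)^2\,d\mu(y).$$

The *coupling* of a connected sum is $\max_{i\ne j}\|\Pi_i\Pi_j\|$, the largest cosine between two summands. The *connected sum constant* $h_\kappa$ is the infimum of the coupling over all decompositions into $\kappa$ summands of positive genus. For $\kappa>g$ we set $h_\kappa=1$.

Finally, consider the quadratic form on symmetric $\beta\times\beta$ matrices
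$$\mathcal E(S)=\int\operatorname{dist}(Sy,\mathbb Ry)^2\,d\mu=\|S\|_F^2-\int_{y\neq0}\frac{\langle Sy,y\rangle^2}{|y|^2}\,d\mu .$$
Its eigenvalues with respect to the Frobenius norm are $0=\gamma_1\le\gamma_2\le\cdots$. They are computed from the embedding alone.

**Theoretical aim.** We want to compare $\gamma_\kappa$ with $h_\kappa$. There are two obstacles. First, splittings vary continuously, while the projectors $Q_i$ form a discrete set, and the cost makes no reference to $\Lambda$ or $\omega$. Second, small coupling says only that certain integrals are small, which could be due to cancellation. Small cost requires the harmonic forms to live in different places.

**Algorithmic aim.** We want to output the integer homology of the summands, with a guarantee that can be checked from the data.

**Prior works.** The closest work is [7], which starts from a given connected sum and assumes a sparse gluing and an eigengap. Grande and Schaub [11] prove exact recovery for bouquets of spheres. Buser, Makover, Muetzel and Silhol [4] show that a short separating geodesic localizes harmonic forms and makes the Jacobian nearly a product, and they also analyze nonseparating geodesics. All of these pass from a given decomposition or neck to the harmonic forms. Cheeger inequalities for simplicial complexes [3, 18] concern the nonzero eigenvalues of the Hodge Laplacian rather than the shape of its null space.

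It is classical that a Jacobian is never a product of principally polarized abelian varieties (see [15, Proposition 7.1]). In our terms, the coupling is never zero in the continuous setting. Degeneration theory [10, 13] describes families that approach a product. We know of no earlier bound on the supports in terms of the coupling alone, and of no converse to [7].

## 4 Main result: a split embedding comes from a connected sum

In the discrete setting the complex must have the cohomology of the surface.

**Assumption 1.** There are an isomorphism $H^1(\mathrm{SC};\mathbb Z)\cong H^1(M;\mathbb Z)$ and an integer 2-cycle $z$ of $\mathrm{SC}$ such that $(a\smile b)(z)=\omega(a,b)$ for all $a,b$. We call any such $z$ *fundamental*.

This holds whenever $\mathrm{SC}$ is homotopy equivalent to $M$. The quality of the discretization enters through one number, $K=K_1K_2$, whose factors satisfy the following.

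- Some probability distribution on fundamental cycles has $\mathbb E|z(t)|\le K_1w_2(t)$ for every triangle $t$.
- $\|a\|\le K_2\max_{\|b\|=1}\omega(a,b)$ for all $a\in\mathcal H$.

In the continuous setting we take $z=M$ and $K_1=K_2=1$.

**Theorem 1.** *In either setting, let $\mathcal V$ be a $\kappa$-splitting of cost $\varepsilon$, with $g^{10}K\sqrt\varepsilon\le c$. Then there is a decomposition $M=M_1\sharp\cdots\sharp M_\kappa$ with $\dim\mathcal H(M_i)=\dim V_i$ and*
$$\|Q_i-P_i\|\le Cg^{10}K\sqrt\varepsilon\qquad(i=1,\dots,\kappa).$$
*The same bound holds for $\|\Pi_i-P_i\|$ and for the coupling.*

The proof (Supplement B) maps the surface to a 2-torus using two integer classes. On the region where $V_i$ dominates, this map has an integer-valued local degree. A weak-type estimate shows that the degree is nearly constant, so its mean is nearly an integer. A lattice argument then turns these approximate integers into exact projectors.

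For standard complexes $K$ stays bounded as the sample grows.

**Proposition 2.** *(a) If $\mathrm{SC}$ triangulates $M$, has vertex degrees at most $D$, and $w_2\equiv1$, then $K\le CD$.*

*(b) Let $M$ be Riemannian and $r\le r_0(M)$. Suppose that every geodesic ball of radius $r/100$ contains between $m\ge1$ and $Dm$ sample points. Let $\mathrm{SC}$ be the Vietoris–Rips complex at geodesic scale $r$, with $1/D\le w_2\le1$. Then Assumption 1 holds and $K\le C_MD^4$, where $C_M$ depends only on $M$.*

The next theorem removes the second obstacle. It assumes nothing about the gluing region.

**Theorem 3.** *In the continuous setting, every connected sum decomposition with coupling $\theta$ has a splitting with $\|P_i-\Pi_i\|\le Cg\theta$ and $\operatorname{cost}(\mathcal V)\le Cg^7\theta$.*

Nonzero harmonic forms have isolated zeros, so the cost is never zero. The case $\theta=0$ is therefore the indecomposability of Jacobians. The proof (Supplement C) is a stable version of Jacobi inversion. A summand of genus $r$ gives a degree-one map from the $r$-th symmetric power of $M$ to a torus, and small coupling makes this map nearly injective.

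**Theorem 4 (Cheeger inequality for connected sums).** *For every Riemannian metric on $M$ and $2\le\kappa\le2g$,*
$$c\,g^{-28}\,h_\kappa^2\ \le\ \gamma_\kappa\ \le\ C\,g^7\,h_\kappa .$$
*In the discrete setting, $\gamma_\kappa\ge c\,g^{-28}K^{-2}h_\kappa^2$.*

We have not tried to optimize the powers of $g$.

## 5 Applications: recovering summands, counting them, and detecting necks

**Recovering the summands.** For a matrix $N$, let $N^\natural$ be the result of applying $N\mapsto3N^2-2N^3$ a total of $\lceil\log_2\beta\rceil$ times.

> **Algorithm 1.** *Input:* the embedding, $\kappa$, a basis of $\Lambda$, and $\omega$.
>
> 1. Compute orthonormal eigenmatrices $S_1,\dots,S_\kappa$ of $\mathcal E$ for $\gamma_1,\dots,\gamma_\kappa$.
> 2. Draw a uniform unit vector $\xi\in\mathbb R^\kappa$. Cut the ordered eigenvalues of $\sum_j\xi_jS_j$ at the $\kappa-1$ widest gaps. Let $P_i$ project onto the resulting groups of eigenvectors.
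> 3. Let $\nu_i$ be the alternating form, integer-valued on $\Lambda$, that is nearest in Frobenius norm to $\frac12\big(\omega(P_i\cdot,\cdot)+\omega(\cdot,P_i\cdot)\big)$. Define $N_i$ by $\omega(N_i\cdot,\cdot)=\nu_i$.
> 4. Put $G_0=0$ and $G_j=(N_1^\natural+\dots+N_j^\natural)^\natural$. Return $Q_j=G_j-G_{j-1}$.

Step 1 makes one pass over the edges. The other steps involve only $\beta\times\beta$ matrices; step 3 is a closest vector problem in dimension $\binom\beta2$.

Steps 1–2 adapt known ideas: fourth-order eigenmatrices [6], the spectral gap of the Berezin transform [14], and block diagonalization by a random approximately commuting matrix [17].

**Proposition 5.** *Every $\kappa$-splitting has cost at least $\gamma_\kappa/2$. With probability at least $1/2$, steps 1–2 produce one of cost at most $Cg^8\gamma_\kappa$. In that event, if $g^{14}K\sqrt{\gamma_\kappa}\le c$, Algorithm 1 returns the integral projectors of a connected sum with coupling at most $Cg^{14}K\sqrt{\gamma_\kappa}$.*

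**Counting the summands.** The methods of [7, 8] look for distinguished lines in the embedding. On a closed surface no line can split off accurately, and at most $g$ eigenvalues of $\mathcal E$ can be small. Both facts are immediate from Theorems 1 and 4.

**Corollary 6.** *A splitting with an odd-dimensional part has cost at least $cg^{-20}K^{-2}$. Also, $\gamma_{g+1}\ge cg^{-28}K^{-2}$.*

**Detecting necks.** The experiments in [7] show a useful separation even without a sparse gluing. An arbitrarily accurate separation, however, requires a bottleneck. Recall that the annulus $\{1<|w|<R\}$ has conformal modulus $(\log R)/2\pi$.

**Proposition 7.** *In the continuous setting, if some splitting has cost $\varepsilon\le cg^{-4}$, then $M$ contains an embedded noncontractible annulus of modulus at least $cg^{-2}\log(1/\varepsilon)$.*

## 6 Examples

**Both exponents are optimal.** A separating neck attains the right side of Theorem 4. A nonseparating neck attains the left side up to a logarithm.

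**Proposition 8.** *On each of the following families of genus 2, $h_2\to0$ as $t\downarrow0$.*

*(a) For $y^2=(x^3-1)(x^3-t^6)$, one has $\gamma_2\ge ch_2$.*

*(b) For $y^2=(x^2-t^2)(x^2-1)(x^2-4)$, one has $\gamma_2\le Ch_2^2\log(1/h_2)$.*

**Dimension two is necessary.** In dimension $d$, define the embedding on the unit tangent bundle in the same way, normalized so that $\int yy^\top d\mu=I$. The torus $\mathbb T^d$ is not a connected sum of two manifolds with positive first Betti number, because $\mathbb Z^d$ is not a nontrivial free product.

**Proposition 9.** *For $d\ge3$ there are metrics on $\mathbb T^d$ for which a splitting into $d$ lines has arbitrarily small cost.*

**Triangles are necessary.** On a square grid on the 2-torus, horizontal and vertical edges are mapped exactly onto two orthogonal lines. Theorem 1 therefore does not extend to cubical complexes.

## 7 Conclusion

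For closed surfaces, subspace structure in the homology embedding certifies a connected sum. Its summands can be recovered over the integers, and in the continuous setting the angles between them determine how well the embedding splits.

We proved the upper bound of Theorem 4 only for Riemannian surfaces, since its proof uses the complex structure. Its discrete analogue remains open, as do the optimal powers of $g$ and the case of surfaces with boundary.

---

# Supplementary material

## A Useful lemmas

We treat both settings with differential forms. In the discrete setting, make each triangle equilateral with side 1. A cocycle then defines a constant 1-form on each triangle, and these forms agree along edges. Put $dm=2\sqrt3\,w_2(t)\,dA$ on the triangle $t$, so that
$$\int_t|a|^2dm=w_2(t)\sum_{e\subset t}a(e)^2.$$
In the continuous setting put $dm=dA$. In both settings $\|a\|^2=\int|a|^2dm$, and $\omega(a,b)=\int_za\wedge b$ for every fundamental $z$.

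For a subspace $V$ with orthonormal basis $(a_k)$, let $e_V=\sum_k|a_k|^2$ pointwise. Then $|a|^2\le e_V\|a\|^2$ for $a\in V$. Define the *overlap*
$$\operatorname{ov}(V)=\int\min(e_V,e_{V^\perp})\,dm .$$
Since $|\sqrt{e_V}-\sqrt{e_{V'}}|\le\|P_V-P_{V'}\|\sqrt{e_{\mathcal H}}$ and $\int e_{\mathcal H}\,dm=\beta$,
$$\operatorname{ov}(V')\le2\operatorname{ov}(V)+2\beta\|P_V-P_{V'}\|^2.\tag{S1}$$

**Lemma S1.** $\operatorname{cost}(\mathcal V)\le\sum_i\operatorname{ov}(V_i)\le C\operatorname{cost}(\mathcal V)$.

**Proof.** Let $X=\int(e_{\mathcal H}-\max_ie_{V_i})\,dm$. Comparing integrands gives $X\le\sum_i\operatorname{ov}(V_i)\le2X$.

Evaluate an orthonormal basis of $\mathcal H$ on the three cyclically oriented edges of a triangle, or on three unit tangent vectors at mutual angles $2\pi/3$. This gives vectors with $v_1+v_2+v_3=0$. The cost is a weighted sum or integral, over such triples, of $\sum_jd_j^2$, where $d_j=\min_i\operatorname{dist}(v_j,V_i)$. The quantity $X$ is the same sum or integral of $\min_i\sum_j\operatorname{dist}(v_j,V_i)^2$. Hence $\operatorname{cost}\le X$.

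If two vectors of a triple share a nearest subspace, all three are within $d_1+d_2+d_3$ of it. Otherwise, projecting $v_1+v_2+v_3=0$ onto the nearest subspace of $v_j$ gives $|v_j|\le d_1+d_2+d_3$ for each $j$. Hence $X\le C\operatorname{cost}$. ∎

The next lemma is used in both main proofs. Its constant does not depend on the lattice or the dimension.

**Lemma S2.** *Let $\sum_k(p_k\,dw_k+q_k\,d\bar w_k)$ be a distributionally closed 1-form with $L^1$ coefficients on a compact torus $\mathbb C^r/\Gamma$. For every $k$ and $\lambda>0$,*
$$\big|\{|p_k-\operatorname{avg}p_k|>\lambda\}\big|\le C\|q_k\|_{1}/\lambda .$$

**Proof.** By mollification we may assume that the form is smooth, hence a constant form plus $df$. Then $\partial_kf=p_k-\operatorname{avg}p_k$ and $\|\bar\partial_kf\|_1\le2\|q_k\|_1$.

The Beurling transform has weak type $(1,1)$ [1, Chapter 4]: $|\{|\partial F|>\lambda\}|\le C\|\bar\partial F\|_1/\lambda$ for $F\in C_c^\infty(\mathbb C)$. We transfer this to the torus as in [5]. Let $\tau$ be a cutoff equal to 1 on the unit disk, and apply the inequality to $F(w)=\tau(w/R)f(y+we_k)$. Integrate over $y$, divide by $R^2$, and let $R\to\infty$. The derivative of the cutoff contributes $O(1/R)$. ∎

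## B Proof of the converse (Theorem 1)

### B.1 Approximate integrality

**Lemma S3.** *Let $P$ be the orthogonal projector onto $V$. Put $T(a,b)=\frac12\big(\omega(Pa,b)+\omega(a,Pb)\big)$ and $\eta=CK_1\sqrt{\operatorname{ov}(V)}$. Then $T$ is alternating, and*
$$|T(a,b)-\omega(Pa,b)|\le\eta\|a\|\|b\|\ \text{ on }\mathcal H,\qquad \operatorname{dist}(T(a,b),\mathbb Z)\le\eta\|a\|\|b\|\ \text{ on }\Lambda .$$

**Proof.** Let $\Omega=\{e_V\ge e_{V^\perp}\}$. For nonzero $a,b$, put
$$\zeta=\frac a{\|a\|}+i\frac b{\|b\|},\qquad \rho=P\zeta-1_\Omega\zeta .$$
The form $\rho$ equals $(P-I)\zeta$ on $\Omega$ and $P\zeta$ elsewhere, so $\int|\rho|^2dm\le2\operatorname{ov}(V)$. Write $|z|$ for area counted with the absolute multiplicity of $z$. By Cauchy–Schwarz and the definition of $K_1$, some fundamental $z$ satisfies
$$\epsilon:=\|a\|\|b\|\int|\rho||\zeta|\,d|z|\le2K_1\sqrt{\operatorname{ov}(V)}\,\|a\|\|b\| .$$
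Both $\omega(Pa,b)$ and $\omega(a,Pb)$ are within $\epsilon$ of $J=\int_z1_\Omega\,a\wedge b$. This proves the first inequality.

Now let $a,b\in\Lambda$. Integrating $\zeta$ gives a map $u$, with $du=\zeta$, to the torus
$$\mathbb T=\mathbb C\big/\big(\|a\|^{-1}\mathbb Z+i\|b\|^{-1}\mathbb Z\big).$$
For a 2-form $\sigma$, let $u_*\sigma$ be the measure $f\mapsto\int_z(f\circ u)\sigma$. By the area formula, $u_*(\frac i21_\Omega\,\zeta\wedge\bar\zeta)=N\,dA$, where $N\in L^1(\mathbb T)$ counts preimages in $\Omega$ with signs and multiplicities. So $N$ is integer-valued, and its average is $J$.

Put $p=u_*(\frac i2P\zeta\wedge\bar\zeta)$ and $q=u_*(\frac i2\zeta\wedge P\zeta)$. Since $z$ is a cycle and $P\zeta$ is closed, for smooth $f$ we have
$$0=\tfrac i2\int_zd(f\circ u)\wedge P\zeta=q(\partial f)-p(\bar\partial f).$$
Thus $p\,dw+q\,d\bar w$ is closed. Substituting $P\zeta=1_\Omega\zeta+\rho$ shows that $p-N\,dA$ and $q$ have total variation at most $\epsilon|\mathbb T|$.

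Mollify $p$, $q$ and $N$. Lemma S2 and Markov's inequality show that the mollified $N$ is within $C\epsilon$ of $J$ on at least half of $\mathbb T$. The mollifications converge in $L^1$ to the integer-valued function $N$. Hence $\operatorname{dist}(J,\mathbb Z)\le C\epsilon$. ∎

### B.2 Rounding a bilinear form

Rounding the entries of $T$ in a basis would lose the condition number of that basis. The next lemma avoids this.

**Lemma S4.** *Let $\Lambda$ be any lattice in $\mathbb R^\beta$. Let $T$ be an alternating form with $\operatorname{dist}(T(a,b),\mathbb Z)\le\eta\|a\|\|b\|$ on $\Lambda$. Then some alternating form $\nu$, integer-valued on $\Lambda$, has $\|T-\nu\|_F\le C\beta^{10}\eta$.*

**Proof.** We may assume $\eta>0$. We use two published facts.

- *Canonical filtration* [12]. There are primitive sublattices $0=\Lambda_0\subset\dots\subset\Lambda_m=\Lambda$ and numbers $0<s_1<\dots<s_m$ such that nonzero vectors of $\Lambda_i/\Lambda_{i-1}$ have length at least $s_i$, and nonzero vectors of its dual have length at least $1/s_i$.
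- *Transference* [2]. If all nonzero vectors in the dual of a lattice of rank $k$ have length at least $s$, then the lattice contains $k$ independent vectors of length at most $k/s$.

By the first fact, nonzero vectors of $\Lambda_i^*$ have length at least $1/s_i$, and those of $\Lambda/\Lambda_{i-1}$ have length at least $s_i$. Let $F_i$ be the real span of $\Lambda_i$. By the second fact:

(i) $F_i$ is spanned by lattice vectors of length at most $\beta s_i$;

(ii) the annihilator of $F_{i-1}$ is spanned by integer functionals of norm at most $\beta/s_i$.

By (i), choose independent lattice vectors $v_1,\dots,v_\beta$ adapted to the filtration, with those in $F_i$ of length at most $\beta s_i$. There is a basis $(b_k)$ of $\Lambda$ with the same flag of spans and $\|b_k\|\le\sum_{l\le k}\|v_l\|$. The basis vectors in $F_i$ then have total length at most $R_i:=\beta^3s_i$.

Subtracting an integer alternating form from $T$, we may assume $|T(b_k,b_l)|\le\eta\|b_k\|\|b_l\|$ for all $k,l$.

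*Step 1: one variable.* Let $f$ be linear on $F_i$, with $\operatorname{dist}(f(a),\mathbb Z)\le\theta\|a\|$ on $\Lambda_i$, with $|f(b_k)|\le\theta\|b_k\|$ on the basis, and with $\theta R_i\le1/8$. We claim that $\|f\|\le2\theta$.

If $f\neq0$, choose $x$ with $f(x)=1/4$ and $\|x\|=1/(4\|f\|)$. Round its coordinates to obtain $a\in\Lambda_i$. Then $|f(a)-1/4|\le1/16$, so
$$\tfrac3{16}\le\theta\|a\|\le\frac\theta{4\|f\|}+\tfrac1{16}.$$
This proves the claim.

*Step 2: small blocks.* Call $(i,j)$ *small* if $\eta R_iR_j\le1/32$. For such a pair, Step 1 applied to $T(\cdot,b_l)$ gives $|T(a,b_l)|\le2\eta\|a\|\|b_l\|$ for $a\in F_i$ and $b_l\in F_j$. For $a\in\Lambda_i$ with $\|a\|\le2R_i$, Step 1 applied to $T(a,\cdot)$ then bounds its norm on $F_j$ by $4\eta\|a\|$.

Let $\tau$ be the norm of $T$ on $F_i\times F_j$. Take a maximizing vector of length $R_i$ and round it to a lattice point within $R_i/2$. This gives $\tau R_i\le6\eta R_i+\tau R_i/2$, so $\tau\le12\eta$.

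*Step 3: the other blocks.* Let $Z$ be the space of alternating forms that vanish on $F_i\times F_j$ for all small pairs. The set of small pairs is symmetric and closed under decreasing either index. So, in an orthonormal basis adapted to the filtration, $Z$ consists of the alternating matrices supported on the blocks that are not small. By Step 2, $T$ is within Frobenius distance $12\beta\eta$ of $Z$.

The space $Z$ is spanned by forms $f\wedge f'$, where $f$ annihilates $F_{i-1}$, $f'$ annihilates $F_{j-1}$, and $(i,j)$ is not small. By (ii) these can be chosen integer-valued, with Frobenius norm at most $2\beta^2/(s_is_j)\le64\beta^8\eta$. Choose a basis of $Z$ among them and round coordinates. Since $\dim Z\le\beta^2$, the lemma follows. ∎

### B.3 Exact projectors

We use the classical iteration for lifting idempotents.

**Lemma S5.** *Let $N$ be integral and $\omega$-symmetric, with $\|N-P\|\le\theta\le c$ for an orthogonal projector $P$. Then $N^\natural$ is an integral $\omega$-symmetric idempotent. It satisfies $\|N^\natural-P\|\le C\theta$, $\operatorname{rank}N^\natural=\operatorname{rank}P$, and $\operatorname{im}N^\natural\subset\operatorname{im}N$.*

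**Proof.** Let $\Delta=N^2-N$, so $\|\Delta\|\le4\theta$. The powers of $\Delta$ are integral and tend to zero. Hence $\Delta$ is nilpotent, and $\Delta^\beta=0$.

One iteration adds $(I-2N)\Delta$ to $N$ and replaces $\Delta$ by $\Delta^2(4\Delta-3I)$. So the defect vanishes after $\lceil\log_2\beta\rceil$ iterations, and the increments sum to $O(\theta)$. Idempotents at distance less than 1 have equal rank. The other claims hold because $N^\natural$ is an integer polynomial in $N$ without constant term. ∎

**Proof of Theorem 1.** Define $N_i$, $G_j$ and $Q_j$ by steps 3–4 of Algorithm 1. The map $N_i$ is integral because $\omega$ is unimodular, and $\omega$-symmetric because $\nu_i$ is alternating. Lemmas S3 and S4 and the definition of $K_2$ give $\|N_i-P_i\|\le Cg^{10}K\sqrt{\operatorname{ov}(V_i)}$.

Put $\theta=g^{10}K\sqrt\varepsilon$ and $N_i^\natural=P_i+D_i$. Lemmas S1 and S5 give $\sum_i\|D_i\|^2\le C\theta^2$. Idempotence gives $D_i=P_iD_i+D_iP_i+D_i^2$. Since the $P_i$ have orthogonal ranges,
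$$\Big\|\sum_{i\le j}D_i\Big\|\le2\Big(\sum_i\|D_i\|^2\Big)^{1/2}+\sum_i\|D_i\|^2\le C\theta .$$
By Lemma S5, $G_j$ is an integral $\omega$-symmetric idempotent within $C\theta$ of $\sum_{i\le j}P_i$. Its image lies in $\sum_{i\le j}\operatorname{im}N_i^\natural$, and equals that space by comparing dimensions.

The images are therefore nested, and $G_\kappa=I$. For $i\le j$ we have $G_jG_i=G_i$, and taking $\omega$-adjoints gives $G_iG_j=G_i$. So the $Q_j$ are mutually annihilating integral $\omega$-symmetric idempotents with sum $I$. They split $\Lambda$ into $\omega$-orthogonal sublattices, which come from a connected sum by Section 2. Moreover $\|Q_j-P_j\|\le C\theta$.

Finally, a unit vector in $\operatorname{im}Q_j$ is within $C\theta$ of $V_j$, and the two spaces have equal dimension. Hence $\|\Pi_j-P_j\|\le C\theta$, which also bounds the coupling. ∎

## C Proof that orthogonality forces separation (Theorem 3)

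**Proposition S6.** *In the continuous setting, let $A$ and $B$ be the real spans of two nonzero $\omega$-orthogonal sublattices whose direct sum is $\Lambda$. Put $\delta=\|P_AP_B\|$. Then $\operatorname{ov}(A)\le Cg^5\delta$.*

**Proof.** Write $\dim A=2r$. We may assume $r\delta\le1/2$, since $\operatorname{ov}(A)\le2g$. For complex forms use the inner product $(\sigma,\sigma')=\frac12\int\sigma\wedge*\overline{\sigma'}$. A holomorphic form $f\,dx$ then has squared norm $\int|f|^2$.

*Step 1: a nearly holomorphic basis.* Choose an orthonormal basis $a_1,b_1,\dots,a_r,b_r$ of $A$ with $\omega(a_k,b_k)=c_k\ge0$ and all other pairings zero. Since $*A=B^\perp$, we have $c_k^2\ge1-\delta^2$.

Write $\zeta_k=a_k+ib_k=\varphi_k+\bar\chi_k$, with $\varphi_k,\chi_k$ holomorphic. The values of the inner product and of $\omega$ on this basis give
$$(\varphi_k,\varphi_l)+(\chi_l,\chi_k)=\delta_{kl},\qquad(\varphi_k,\varphi_l)-(\chi_l,\chi_k)=c_k\delta_{kl},\qquad(\varphi_k,\chi_l)\pm(\varphi_l,\chi_k)=0 .$$
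Rescale each $\zeta_k$ so that the $\varphi_k$ are orthonormal. Then $\|\chi_k\|^2=(1-c_k)/(1+c_k)\le\delta^2$.

Complete $(\varphi_k)$ to an orthonormal basis of holomorphic forms by $\psi_1,\dots,\psi_{g-r}$. Put $\rho=\sum|\varphi_k|^2$ and $\rho'=\sum|\psi_l|^2$. Each $\chi_k$ lies in the span of the $\psi_l$, so $|\chi_k|\le\delta\sqrt{\rho'}$.

Let $V$ be spanned by the real and imaginary parts of the $\varphi_k$. Then $\|P_V-P_A\|\le\delta$ and $\operatorname{ov}(V)=2\int\min(\rho,\rho')$. By (S1), it suffices to bound this integral by $Cg^5\delta$.

*Step 2: a nearly injective map.* The periods of $(\zeta_k)_k$ form a lattice $\Gamma\subset\mathbb C^r$. Define
$$U:M^r\to\mathbb T=\mathbb C^r/\Gamma,\qquad U_k(x_1,\dots,x_r)=\sum_i\int^{x_i}\zeta_k .$$
For a 1-form $\sigma$ on $M$, let $\hat\sigma$ be the sum of its pullbacks by the $r$ projections. Write $\int'=\frac1{r!}\int_{M^r}$. Expanding the wedge product gives
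$$\int'\hat\sigma_1\wedge\dots\wedge\hat\sigma_{2r}=\operatorname{Pf}\big(\omega(\sigma_k,\sigma_l)\big).\tag{S2}$$
The integer cohomology of $\mathbb T$ in degree one corresponds to $A\cap\Lambda$, on which $\omega$ is unimodular. So $U$ has degree $\pm r!$.

In holomorphic coordinates the Jacobian of $U$ is
$$\mathcal J=\det\begin{pmatrix}\varphi_k(x_i)&\overline{\chi_k(x_i)}\\ \chi_k(x_i)&\overline{\varphi_k(x_i)}\end{pmatrix}.$$
For holomorphic forms $f_1,\dots,f_r$, the Andréief identity and Hadamard's inequality give
$$\int'|\det f_k(x_i)|^2=\det\big((f_k,f_l)\big)\le\prod_k\|f_k\|^2.\tag{S3}$$
In particular, $\mathcal J_0=|\det\varphi_k(x_i)|^2$ is the density, with respect to $\int'$, of a probability measure $\mathbb P$.

Expand $\mathcal J$ along its first $r$ columns. There are $\binom rj^2$ terms in which each of the two minors contains $j$ rows of type $\chi$, and the term with $j=0$ is $\mathcal J_0$. By (S3) and Cauchy–Schwarz,
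$$\int'|\mathcal J-\mathcal J_0|\le\sum_{j\ge1}(r\delta)^{2j}\le2r^2\delta^2.\tag{S4}$$
Hence the degree is $+r!$.

For a regular value $y$, let $n_\pm(y)$ count its unordered preimages with each sign of $\mathcal J$. Preimages have distinct coordinates, since $\mathcal J$ vanishes on the diagonals. Thus $n_+-n_-=1$, and $\int_{\mathbb T}n_-\le2r^2\delta^2$ by (S4).

Let $G$ be the set of regular values with $n_-=0$; these have exactly one unordered preimage. At the other regular values, $n_++n_-\le3n_-$. The area formula and (S4) now give, for measurable $E\subset\mathbb T$,
$$\mathbb P(U\in E\text{ or }U\notin G)\le|E|+8r^2\delta^2.\tag{S5}$$

*Step 3: pushing forward the other forms.* Fix $\psi=\psi_l$. The Jacobian is real-analytic and not identically zero, so almost everywhere we can write
$$\hat\psi=\sum_k(\tilde p_k\,dU_k+\tilde q_k\,d\bar U_k).$$
Let $p_k(y)$ and $q_k(y)$ be the sums of $\tilde p_k$ and $\tilde q_k$ over the unordered preimages of $y$, signed by $\mathcal J$. By the area formula, $\sum_k(p_k\,dw_k+q_k\,d\bar w_k)$ has $L^1$ coefficients and equals the pushforward current $U_*\hat\psi/r!$. It is closed because $\hat\psi$ is.

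By Cramer's rule, $\tilde q_k\mathcal J$ is the determinant above with row $r+k$ replaced by $(\psi(x_i),0)$. In its expansion this row must belong to the first minor. For each $j\ge1$ there are $\binom rj\binom{r-1}{j-1}$ such terms, containing $2j-1$ rows of type $\chi$ in total. Therefore
$$\|q_k\|_1\le\sum_{j\ge1}(r\delta)^{2j-1}\le2r\delta .$$

By (S2), $\int p_k$ is a multiple of the Pfaffian of $\omega$ on the list $\zeta_1,\bar\zeta_1,\dots,\zeta_r,\bar\zeta_r$ with $\zeta_k$ replaced by $\psi$. The form $\bar\zeta_k$ pairs to zero with every member of this list; for $\psi$ this is because $\psi\perp\varphi_k$. So $p_k$ has mean zero. Lemma S2 and Markov's inequality give
$$\big|\{\max(|p_k|,|q_k|)>\lambda\}\big|\le Cg\delta/\lambda.\tag{S6}$$

*Step 4: returning to the surface.* Fix $0<s\le1$, and put $\lambda=s/(2g)$. Apply (S6) to all pairs $(k,l)$ and then use (S5). Outside an event of probability at most $D/s$, where $D=Cg^4\delta$, we have $U\in G$ and all the $\tilde p_k,\tilde q_k$ are bounded by $\lambda$.

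The coefficient of $dx_i$ in $\hat\psi$ is $\psi(x_i)=\sum_k\big(\tilde p_k\varphi_k(x_i)+\tilde q_k\chi_k(x_i)\big)$. So, outside that event, every $x_i$ satisfies
$$\sqrt{\rho'}\le\sqrt g\,\lambda\big(\sqrt{r\rho}+r\delta\sqrt{\rho'}\big)\le\tfrac s2\sqrt\rho+\tfrac12\sqrt{\rho'} .$$
In other words, no $x_i$ lies in $E_s=\{\rho'>s^2\rho\}$.

Let $R$ be the Gram matrix of the $\varphi_k$ on $E_s$, and let $m(s)=\operatorname{tr}R=\int_{E_s}\rho$. By the Andréief identity on $M\setminus E_s$,
$$1-D/s\le\mathbb P(\text{no }x_i\in E_s)=\det(I-R)\le e^{-m(s)} .$$
Thus $m(s)\le2D/s$ when $s\ge2D$. Since always $m(s)\le r$, we get $m(s)\le2gD/s$ for all $s\in(0,1]$. Finally,
$$\int\min(\rho,\rho')=\int_0^12s\,m(s)\,ds\le4gD=Cg^5\delta .\qquad∎$$

**Proof of Theorem 3.** Form a square matrix $X$ whose columns are orthonormal bases of the spaces $\mathcal H(M_i)$. Then $\|X^\top X-I\|\le\kappa\theta$. The orthogonal polar factor of $X$ gives a splitting with $\|P_i-\Pi_i\|\le Cg\theta$.

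If $g\theta>1/2$, the cost bound is trivial, since every cost is at most $2g$. Otherwise $\|\sum_jy_j\|^2\ge\frac12\sum_j\|y_j\|^2$ for $y_j\in\mathcal H(M_j)$. So the cosine between $\mathcal H(M_i)$ and the sum of the other summands is at most $\sqrt{2g}\,\theta$. Proposition S6 and (S1) give $\operatorname{ov}(V_i)\le Cg^6\theta$. Sum over $i$ and apply Lemma S1. ∎

## D Proofs of Theorem 4 and of Propositions 2, 5 and 7

**Proof of Proposition 5.** For $S=\sum_it_iP_i$ and any $i$,
$$\operatorname{dist}(Sy,\mathbb Ry)^2\le|(S-t_i)y|^2\le2\|S\|_F^2\operatorname{dist}(y,V_i)^2.$$
These matrices form a space of dimension $\kappa$, so $\gamma_\kappa\le2\operatorname{cost}(\mathcal V)$.

For the second claim write $\gamma=\gamma_\kappa$. Since every cost is at most $\beta$, we may assume $\beta^7\gamma\le c$. For $y\ne0$ put $\hat y=y/|y|$ and
$$v(y)=(\langle S_j\hat y,\hat y\rangle)_j\in\mathbb R^\kappa,\qquad d(y)^2=\sum_j|S_j\hat y-v_j(y)\hat y|^2 .$$
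Bessel's inequality gives $|v|\le1$. The measure $d\mu'=|y|^2d\mu$ has mass $\beta$. It satisfies $\int d(y)^2\,d\mu'\le\kappa\gamma$, and $\int\langle u,v\rangle^2d\mu'\ge1-\gamma$ for every unit vector $u$.

Call $y$ *good* if $d(y)^2\le4\kappa\gamma$. The other points have $\mu'$-mass at most $1/4$. So for every unit $u$, some good $y$ has $|\langle u,v(y)\rangle|\ge(2\beta)^{-1/2}$. Choose $u$ successively orthogonal to the vectors $v(y)$ already found. This gives $\kappa$ good points whose vectors are pairwise at least $(2\beta)^{-1/2}$ apart.

For a fixed vector $x\neq0$, $\mathbb P(|\langle\xi,x\rangle|\le s|x|)\le Cs\sqrt\kappa$. So with probability at least $1/2$, the $\kappa$ numbers $\langle\xi,v(y)\rangle$ are pairwise at least $c\beta^{-3}$ apart. Each is within $2\sqrt{\kappa\gamma}$ of an eigenvalue of $S=\sum_j\xi_jS_j$. Hence $S$ has $\kappa-1$ gaps of width at least $\tau=c\beta^{-4}$.

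Any real number is at distance at least $\tau/2$ from all but one of the resulting groups of eigenvalues. Therefore
$$\operatorname{dist}(Sy,\mathbb Ry)=\min_t|(S-t)y|\ge\tfrac\tau2\operatorname{dist}\big(y,\textstyle\bigcup_iV_i\big).$$
The cost is thus at most $4\gamma/\tau^2\le Cg^8\gamma$. The last claim follows from the proof of Theorem 1. ∎

**Proof of Theorem 4.** If $g^{14}K\sqrt{\gamma_\kappa}\le c$, the lower bound follows from Proposition 5. Otherwise it follows from $h_\kappa\le1$. For $\kappa\le g$, the upper bound follows from Theorem 3 and $\gamma_\kappa\le2\operatorname{cost}$. For $\kappa>g$ it follows from $\gamma_\kappa\le1$. ∎

**Proof of Proposition 2.** (a) The triangulation itself gives $K_1=1$. For $a\in\mathcal H$, the chain $W_1a$ is a cycle on which $a$ has value $\|a\|^2$.

Move each vertex into an adjacent triangle, and replace each edge $uv$ by a dual path that turns around $u$ and then around $v$. This gives a homologous dual cycle. Its flow across the edges is a cocycle $b$ with $|\omega(a,b)|=\|a\|^2$. Each dual path crosses $O(D)$ edges, and each edge is crossed by $O(D)$ paths. So $\|b\|\le CD\|a\|$, and $K_2\le CD$.

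(b) Here constants may depend on $M$. Repeated midpoint subdivision of a fixed triangulation gives a triangulation $\mathcal T$ of mesh at most $r/10$, with $O(1)$ triangles meeting any ball of radius $r$. Send each vertex independently to a uniform sample point within distance $r/100$. This defines a simplicial map $\phi:\mathcal T\to\mathrm{SC}$.

Integration of closed forms along geodesic edges preserves integer periods and is a right inverse of $\phi^*$ on $H^1$. To see that $\phi^*$ is injective, take a closed edge path in $\mathrm{SC}$. By repeatedly inserting sample points near midpoints, homotope it to a path whose edges have length at most $r/10$. Follow each such edge by a path of $\mathcal T$ in the triangles that it meets. The edge and the $\phi$-image of that path lie in one simplex. So the original path is homotopic to the image of a closed path of $\mathcal T$.

Thus $\phi^*$ is an isomorphism, independent of the random choices, and $z=\phi_*[\mathcal T]$ is fundamental. Also $\mathbb E|z(t)|\le C/m^3$, so $K_1\le CD/m^3$.

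For a harmonic form $\alpha$ and an edge $e$ at $x$, the mean value inequality gives $|\int_e\alpha|^2\le C\int_{B(x,3r)}|\alpha|^2$. At most $C(Dm)^3$ triangles have a vertex within $3r$ of any given point. So the squared discrete norm of a class is at most $C(Dm)^3$ times its squared continuous norm. Since $\omega(\alpha,*\alpha)=\int|\alpha|^2$, we get $K_2\le C(Dm)^3$. ∎

**Proof of Proposition 7.** Take unit vectors $a\in V_1$ and $b\in V_2$. Lemma S1 gives $\int\min(|a|^2,|b|^2)\le C\varepsilon$. The meromorphic function $f=(a+i{*a})/(b+i{*b})$ has $|f|=|a|/|b|$, so it is not constant. Its degree is at most $2g-2$, and by Riemann–Hurwitz it has at most $6g-6$ critical points.

Put $t=\frac14\log(1/\varepsilon)$. The energy of $a$ on $\{\log|f|\le t\}$ is at most $C\sqrt\varepsilon$, and so is that of $b$ on $\{\log|f|\ge-t\}$. Choose an open interval $I\subset[-t,t]$ of length $t/(3g)$ that contains no critical value of $\log|f|$. Its preimage is a union of annuli, each of modulus at least $|I|/(4\pi g)$. It remains to show that one of them is noncontractible.

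On these annuli $\int|\nabla\log|f||^2\le4\pi g|I|$. By the coarea formula and Cauchy–Schwarz, some level $s\in I$ has
$$\ell^2\le Cg^2\sqrt\varepsilon<\tfrac12,\qquad\text{where }\ \ell=\int_{\{\log|f|=s\}}(|a|+|b|).$$

Suppose that all curves of this level bound disks. The complement of the maximal disks is connected, so the disks cover $\{\log|f|>s\}$ or $\{\log|f|<s\}$. They therefore carry at least $1-C\sqrt\varepsilon$ of the energy of $a$ or of $b$. On a disk, write $a=du$ with $u$ vanishing at a boundary point. Its energy is $\oint u\,{*a}\le(\oint|a|)^2$, and likewise for $b$. So the disks carry energy at most $\ell^2<1/2$, a contradiction. ∎

## E Proofs for the examples (Section 6)

**Proof of Proposition 8(a).** The forms $\varphi_1=t\,dx/y$ and $\varphi_2=x\,dx/y$ are orthogonal, by the symmetry $x\mapsto e^{2\pi i/3}x$, and have norms of order 1.

The lift of $|x|=t$ cuts the surface into two one-holed tori. Their homology is carried by $|x|\le2t^2$ and by $|x|\ge1/2$. On the inner cycles, the substitution $x=t^2u$ shows that the periods of $\varphi_1$ converge to those of an elliptic curve, while those of $\varphi_2$ are $O(t)$. On the outer cycles the roles are reversed. So the real period matrix is within $O(t)$ of a block diagonal matrix with uniformly invertible blocks. Hence $h_2\le Ct$.

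On $t\le|x|\le2t$, put $x=tu$. Every unit harmonic form has energy density comparable to $t|c_1+c_2u|^2$ there, with $|c_1|+|c_2|$ of order 1. By compactness in $(c_1,c_2)$, any two unit forms satisfy $\int\min(|a|^2,|b|^2)\ge ct$. Lemma S1 and Proposition 5 give $\gamma_2\ge ct$. ∎

**Proof of Proposition 8(b).** Put $L=\log(1/t)$. The forms $dx/y$ and $x\,dx/y$ have squared norms of order $L$ and 1. They are odd and even, respectively, under $\iota(x,y)=(-x,y)$. So $P=(I-\iota^*)/2$ is the orthogonal projector onto the real plane $V$ of $dx/y$. Splitting the integral at $|x|=L^{-1/2}$ gives
$$\operatorname{ov}(V)\le C\int_{\mathbb C}\frac{\min(1/L,|x|^2)}{|y|^2}\,dA\le C\frac{\log L}L .$$
Hence $\gamma_2\le C\log L/L$, and $h_2\to0$ by Theorem 4. It remains to prove $h_2\ge cL^{-1/2}$.

Consider decompositions with coupling $\theta\le L^{-1/2}$. Then $Q_1-\Pi_1$ and the commutator $[Q_1,*]$ are $O(\theta)$. Define $X$ by $\langle Xa,b\rangle=\int_{\{e_V\ge e_{V^\perp}\}}\langle a,b\rangle\,dA$. As $t\to0$ we have $X-P\to0$, and $[X,\Pi_1]\to0$ by Proposition S6.

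So $\Pi_1$ has rank two and asymptotically commutes with $P$ and $*$. The only rank-two orthogonal projectors commuting with both are $P$ and $I-P$. After relabeling the summands, $R=2(P-Q_1)\to0$.

The map $R$ is integral and $\omega$-symmetric, and it is nonzero because the coupling is never zero. Being small and integral, it is nilpotent, so $\operatorname{tr}R^2=0$. By $\omega$-symmetry, $R^\top={*}R{*}^{-1}$. Therefore
$$\|R\|_F^2=\operatorname{tr}R(R^\top-R)\le\|R\|_F\,\|[*,R]\|_F\le C\theta\|R\|_F .$$

On the other hand, the surface doubly covers the elliptic curves $y^2=(s-t^2)(s-1)(s-4)$ and $w^2=s(s-t^2)(s-1)(s-4)$. The first has a smooth limit, and the second has a period ratio with imaginary part of order $L$. Pulling back gives four independent vectors of $\Lambda$ with norms $O(1)$, $O(1)$, $O(L^{-1/2})$ and $O(L^{1/2})$. The alternating form $\omega(R\cdot,\cdot)$ takes a nonzero integer value on two distinct ones. So $\|R\|\ge cL^{-1/2}$, and $\theta\ge cL^{-1/2}$. ∎

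**Proof of Proposition 9.** Since $d\ge3$, there are disjoint thin closed tubes $N_1,\dots,N_d$ in $\mathbb R^d/\mathbb Z^d$, with $N_i$ parallel to the $i$-th axis. Let $\sigma_i\ge0$ be smooth, supported in $N_i$, independent of $x_i$, and of integral 1. Put $\sigma=\epsilon+\sum_i\sigma_i$, and multiply the flat metric by $\sigma^{2/(d-2)}$. The energy of a 1-form becomes $\int\sigma|a|^2dx$.

The form $dx_i$ is exact near $N_j$ for $j\ne i$. So it is cohomologous to a closed form $\alpha_i$, independent of $\epsilon$, that equals $dx_i$ on $N_i$ and vanishes on the other tubes. For $v\in\mathbb R^d$, the form $\sum_iv_i\alpha_i$ has energy at most $(1+O(\epsilon))|v|^2$. Every form in its class has energy at least $|v|^2$, by Cauchy–Schwarz along the circles in each tube.

By Pythagoras, the harmonic representative of $\alpha_i$ is within $O(\sqrt\epsilon)$ of $\alpha_i$, and these representatives have Gram matrix $I+O(\epsilon)$. Orthonormalizing them gives a basis $a_1,\dots,a_d$ in which $a_i$ has energy $O(\epsilon)$ outside $N_i$. The splitting into the lines $\mathbb Ra_i$ therefore has cost $O(\epsilon)$. ∎
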